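\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,cite,hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cK}{\mathcal{K}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Maximally Correlated Principal Components of Gaussian Variables\\
via Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal Component Analysis (PCA) can often explain more variance if each feature is first passed through a nonlinear function and standardized. Maximally Correlated PCA (MCPCA) looks for the best such functions. For jointly Gaussian features nothing can be gained: their correlation matrix majorizes the correlation matrix of every coordinatewise transformation. Feizi and Tse prove this theorem using Hermite expansions, a decomposition of Hadamard powers and a majorization theorem of Bapat and Sunder. We give a short proof from first principles. Two integrations by parts show that smooth nonlinear transformations have the same effect on the covariance matrix as an explicit random rescaling of the variables, and majorization follows by computing in eigenbases. The proof uses no orthogonal polynomials and no series.
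\end{abstract}

\section{Introduction}
Consider a random vector $X=(X_1,\dots,X_p)^T$ with standardized coordinates and covariance matrix $\bK_X$. Applying a Borel function $\phi_i:\RR\to\RR$ to each coordinate produces a vector $\phi(X)$ with covariance matrix $\bK_{\phi(X)}$. If the new coordinates are also required to be standardized, the matrices that can be reached form the set
\begin{align}
\cK_X\triangleq\Big\{\bK_{\phi(X)}:~\EE[\phi_i(X_i)]=0,~\EE[\phi_i(X_i)^2]=1,~1\leq i\leq p\Big\}.
\end{align}
{\it Maximally Correlated Principal Component Analysis} (MCPCA) \cite{feizi} asks which of them puts the most variance on its first $q$ principal components:
\begin{align}\label{opt:MCPCA}
\max_{\bK\in\cK_X}\quad\sum_{r=1}^{q}\lambda_r(\bK).
\end{align}
The main theorem of Feizi and Tse \cite[Theorem 2]{feizi} says that if $X$ is Gaussian, then $\bK_X$ majorizes all of $\cK_X$. Leaving the variables unchanged is therefore optimal for all $q$ at once.

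This paper gives a simpler proof of that theorem, in two steps:
\begin{itemize}
\item We write $\phi_i(x)=xg_i(x)-g_i'(x)$ and integrate by parts twice. This gives $\bK_{\phi(X)}=\EE[\bH\bK_X\bH]$, where $\bH$ is diagonal with entries $g_i(X_i)+Y_ig_i'(X_i)$ and $Y$ is an independent copy of $X$.
\item We read off from this formula a doubly stochastic matrix that maps the eigenvalues of $\bK_X$ to those of $\bK_{\phi(X)}$.
\end{itemize}
The simplification lies in the first step. The second is a standard computation, which we give in full.

\subsection{Prior Work}
For $p=2$ the theorem states that the maximal correlation of a Gaussian pair is the absolute value of its correlation coefficient. This is due to Gebelein \cite{gebelein} and Lancaster \cite{lancaster}. Reference \cite{papadatos} gives a derivation that avoids the explicit form of the Hermite polynomials, but still expands in a complete system of orthonormal polynomials.

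For general $p$, optimization \eqref{opt:MCPCA} and the optimality of the identity for Gaussian variables go back to Koyak \cite{koyak}. (We rely on the published abstract for this attribution and have not examined his proof.) Feizi and Tse \cite{feizi} expand each $\phi_i$ in Hermite polynomials and decompose the resulting Hadamard powers of $\bK_X$. They arrive at sums $\sum_k\bF_k\bK_X\bF_k$ with $\bF_k$ diagonal and $\sum_k\bF_k^2=\bI$, to which they apply a theorem of Bapat and Sunder \cite{bapat}. Guo and Zhang \cite{guo} use Hermite expansions to treat the largest and smallest eigenvalues, allowing weights and infinite index sets. We keep from \cite{feizi} the plan of averaging diagonal rescalings of $\bK_X$, and our second step is the usual doubly stochastic argument for results such as that of \cite{bapat}. From \cite{guo} we take the use of independent copies of $X$ to realize Hadamard products, and the observation that only pairs of variables need to be Gaussian.

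The equation $\phi=xg-g'$ and its solution are those of Stein \cite{stein}. Reference \cite{ernst} develops univariate covariance identities from this solution. Identity \eqref{eq:two-term} below, which we derive directly, is an elementary case of the covariance formula for the Gaussian divergence operator \cite[Section 1.3]{nualart}. Our contribution is the observation that this two-term identity can replace the entire Hermite and Hadamard part of the argument. We are not aware of an earlier proof along these lines.

\subsection{Notation}
The eigenvalues of a symmetric $p\times p$ matrix $\bA$ are $\lambda_1(\bA)\geq\dots\geq\lambda_p(\bA)$. We say that $\bA$ {\it majorizes} $\bB$ if $\sum_{r\leq q}\lambda_r(\bA)\geq\sum_{r\leq q}\lambda_r(\bB)$ for $1\leq q\leq p$, with equality at $q=p$. The standard normal density is $\gamma$. A {\it test function} is a smooth function on $\RR$ with compact support. For such a function $g$ we put $(\delta g)(x)\triangleq xg(x)-g'(x)$. The product rule gives
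\begin{align}\label{eq:product}
(\delta g)\,\gamma=-(g\gamma)',\qquad (\delta g)'=g+\delta(g').
\end{align}

\section{MCPCA for Gaussian Variables}
\subsection{Problem Formulation}
Throughout, $X_1,\dots,X_p$ are standard normal variables, each pair $(X_i,X_j)$ is jointly Gaussian, and $\rho_{i,j}=\bK_X(i,j)$. This includes the setting of \cite{feizi}. We allow $\bK_X$ to be singular, $\rho_{i,j}$ to be $\pm1$, and the functions $\phi_i$ to be discontinuous.

\subsection{Majorization and Global Optimizers}
\begin{theorem}[\cite{koyak,feizi}]\label{thm:main}
Every matrix in $\cK_X$ is majorized by $\bK_X$.
\end{theorem}

Changing the signs of some variables conjugates $\bK_X$ by an orthogonal matrix and so preserves its eigenvalues. Theorem \ref{thm:main} therefore solves the MCPCA problem.

\begin{corollary}
For every $q$ and every choice of signs, the transformations $\phi_i(x)=\pm x$ attain the maximum in \eqref{opt:MCPCA}.
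\end{corollary}

The Gaussian assumption enters the proof of Theorem \ref{thm:main} through one lemma.

\begin{lemma}\label{lem:rescale}
Let $\phi_1,\dots,\phi_p$ be test functions with $\EE[\phi_i(X_i)]=0$ and $\EE[\phi_i(X_i)^2]=1$. Then there is a random diagonal matrix $\bH$ such that $\bK_{\phi(X)}=\EE[\bH\bK_X\bH]$ and $\EE[\bH^2]=\bI$.
\end{lemma}
\begin{proof}
For test functions $f,g$ and any indices $i,j$, possibly equal,
\begin{align}\label{eq:parts}
\EE[(\delta g)(X_i)\,f(X_j)]=\rho_{i,j}\,\EE[g(X_i)\,f'(X_j)].
\end{align}
To see this, write $X_j=\rho_{i,j}X_i+Z$ with $Z$ independent of $X_i$, condition on $Z$, and integrate by parts in $X_i$ using $(\delta g)\gamma=-(g\gamma)'$.

Now let
\begin{align}
g_i(x)\triangleq\frac{1}{\gamma(x)}\int_x^\infty\phi_i(t)\gamma(t)\,dt.
\end{align}
Since $\phi_i$ has compact support and mean zero, the integral vanishes for large $|x|$, so $g_i$ is a test function. By \eqref{eq:product}, $\phi_i=\delta g_i$ and $\phi_i'=g_i+\delta(g_i')$. Apply \eqref{eq:parts} twice, the second time with $i$ and $j$ exchanged:
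\begin{align}
\EE[\phi_i(X_i)\phi_j(X_j)]
&=\rho_{i,j}\,\EE[g_i(X_i)\,\phi_j'(X_j)]\nonumber\\
&=\rho_{i,j}\Big(\EE[g_i(X_i)g_j(X_j)]+\rho_{i,j}\,\EE[g_i'(X_i)g_j'(X_j)]\Big).\label{eq:two-term}
\end{align}
Let $Y$ be an independent copy of $X$, and let $\bH$ be diagonal with entries
\begin{align}
H_i\triangleq g_i(X_i)+Y_i\,g_i'(X_i).
\end{align}
As $\EE[Y_i]=0$ and $\EE[Y_iY_j]=\rho_{i,j}$, the expression \eqref{eq:two-term} equals $\rho_{i,j}\EE[H_iH_j]$, which is the $(i,j)$ entry of $\EE[\bH\bK_X\bH]$. The case $i=j$ gives $\EE[H_i^2]=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that the $\phi_i$ are test functions. Indeed, each $\phi_i$ is a limit in $L^2(\gamma)$ of test functions, whose means tend to $0$ and whose norms tend to $1$. Center these by subtracting multiples of a fixed test function of mean one, and then normalize them. They still converge to $\phi_i$. The covariance matrices then converge by the Cauchy--Schwarz inequality, and hence so do their eigenvalues.

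Take $\bH$ from Lemma \ref{lem:rescale}. Let $\{\bu_s\}$ and $\{\bv_r\}$ be orthonormal eigenbases of $\bK_X$ and $\bK_{\phi(X)}$, with eigenvalues $\lambda_s=\lambda_s(\bK_X)$ and $\mu_r=\lambda_r(\bK_{\phi(X)})$. Substituting $\bK_X=\sum_s\lambda_s\bu_s\bu_s^T$ gives
\begin{align}
\mu_r=\bv_r^T\,\EE[\bH\bK_X\bH]\,\bv_r=\sum_{s=1}^p w_{r,s}\lambda_s,
\qquad w_{r,s}\triangleq\EE\big[(\bv_r^T\bH\bu_s)^2\big]\geq0.
\end{align}
Since $\EE[\bH^2]=\bI$, we have $\sum_s w_{r,s}=\EE\|\bH\bv_r\|^2=1$ and $\sum_r w_{r,s}=\EE\|\bH\bu_s\|^2=1$. For a given $q$, the numbers $m_s\triangleq\sum_{r\leq q}w_{r,s}$ therefore lie in $[0,1]$ and add up to $q$. Hence
\begin{align}
\sum_{r=1}^q\mu_r
=q\lambda_q+\sum_{s=1}^p m_s(\lambda_s-\lambda_q)
\leq q\lambda_q+\sum_{s=1}^q(\lambda_s-\lambda_q)
=\sum_{s=1}^q\lambda_s.
\end{align}
Equality holds at $q=p$ because both matrices have trace $p$.
\end{proof}

\section{Discussion}
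The proof in \cite{feizi} has four ingredients besides a limiting argument: the completeness of the Hermite polynomials, the formula for their cross moments under a bivariate normal law, an inductive decomposition of the $j$-th Hadamard power of $\bK_X$ into $p^{j-1}$ rescalings, and the theorem of Bapat and Sunder. The third can be shortened with the Schur product theorem, or with independent copies as in \cite{guo}, but the Hermite theory then remains.

Here the first three ingredients are all replaced by formula \eqref{eq:parts}, a one-dimensional integration by parts. Where the Hermite expansion produces one term for every degree, solving $\phi_i=\delta g_i$ produces just two terms, whatever $\phi_i$ is. The fourth ingredient reduces to the last paragraph of our proof. Beyond calculus and elementary probability, the only facts taken for granted are the density of test functions in $L^2(\gamma)$, the spectral theorem for symmetric matrices, and the continuity of their eigenvalues. In particular, the bivariate theorem of Gebelein and Lancaster is not assumed, and is recovered as the case $p=2$.

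\end{document}
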